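\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Reach}{\mathit{Reach}}
\newcommand{\quit}{\mathsf{quit}}
\newcommand{\stopm}{\mathsf{stop}}

\begin{document}

\title{Maximizing Multiple Reachability Probabilities\\
in Ordered Branching MDPs:\\
Approximation for a Fixed Number of Targets, and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study quantitative multi-objective reachability for Ordered Branching
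Markov Decision Processes (OBMDPs), where the choice at a node may depend
only on its ancestor history. Etessami and Martinov solved the almost-sure
and limit-sure problems of reaching several targets, and left open both the
quantitative decision problem and the approximation of the Pareto curve.

We show that for every fixed number of targets, the Pareto curve for
maximizing their reachability probabilities can be approximated within
additive error $\epsilon$ in time polynomial in the size of the OBMDP and in
$1/\epsilon$. The objectives may be any positive boolean combinations of
reachability events, such as reaching all targets in the same tree. No
assumption is made on the OBMDP, and the curve need not be convex.

We also show that the exact problem is undecidable: no algorithm decides
whether two given targets can both be reached with probability at least
$1/4$. Unless $\mathrm{P}=\mathrm{NP}$, the dependence of the approximation
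on $1/\epsilon$ cannot be improved to a polynomial in $\log(1/\epsilon)$,
again already for two targets.
\end{abstract}

\section{Introduction}

An Ordered Branching Markov Decision Process (OBMDP) is a context-free
grammar without terminals, in which some non-terminals are expanded at random
and others by a controller. Expanding all non-terminals, generation by
generation, produces a random ordered tree, which may be infinite. A strategy
chooses the action at a node on the basis of the path from the root to that
node. It cannot see what happens in other branches, so different subtrees
must cooperate without communicating.

When the goal is to generate a single target non-terminal, this restriction
makes no difference, and the optimal probability can be approximated in
polynomial time \cite{ESY18}. With several targets there are trade-offs,
since a branch devoted to one target may be lost for another. Etessami and
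Martinov \cite{EM20} gave algorithms that decide whether all of $k$ targets
can be reached almost-surely, or limit-surely, in polynomial time for fixed
$k$. They left open every quantitative version of the problem, exact or
approximate, and singled out the approximation of the Pareto curve. For
finite-state MDPs with absorbing targets both versions are tractable: exact
queries are decidable in polynomial time, and for a fixed number of
objectives the Pareto curve can be approximated in time polynomial in the
model and in $1/\epsilon$ \cite{EKVY08}.

We show that efficient approximation extends to OBMDPs, and that exact
decidability does not. Call an objective \emph{monotone} if it is built from
the events $\Reach(T_q)$, ``the tree contains the target $T_q$'', by unions
and intersections. Our main result (Theorem~\ref{thm:main}) is the following.

\begin{quote}
\emph{Fix $k$. Given an OBMDP $\A$ with $k$ targets and given $\epsilon>0$,
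one can compute, in time polynomial in $|\A|$ and $1/\epsilon$, a set of
vectors with one coordinate for each monotone objective, such that each
vector is met or exceeded by some strategy, and no strategy does better in
any coordinate, by more than $\epsilon$, than a suitable vector of the set.}
\end{quote}

In particular, the optimal probability of reaching all $k$ targets has a
fully polynomial additive approximation scheme. The algorithm outputs
probability vectors. The strategies that achieve them are shown to exist, but
are not part of the output. The degree of the polynomial is $2^{O(k)}$, and
we have not tried to optimize it.

The result is best possible in three respects. First, approximation is
necessary. It is undecidable whether two targets can both be reached with
probability at least $1/4$, and whether each of three targets can be reached
with probability at least $5/12$ under one strategy
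(Theorem~\ref{thm:undec}). Second, time polynomial in $\log(1/\epsilon)$,
which is achieved for one target in \cite{ESY18}, is impossible for two
unless $\mathrm P=\mathrm{NP}$ (Proposition~\ref{prop:np}). Third, unless
$\mathrm P=\mathrm{NP}$ the running time cannot also be polynomial in $k$,
because the NP-hardness reduction in \cite{EM20} produces instances whose
value is either $0$ or $1$.

Several things stand in the way of an approximation scheme. Branching
multiplies errors, so a small additive error at each node can have a large
effect at the root. Exponentially many generations can matter, which rules
out value iteration. Moreover, the set of achievable vectors is not convex.
For example, let $S\to A\,B$, where $A$ chooses between $T_1$ and $T_2$, and
$B$ chooses between $T_3$ and $T_4$. Either of the objectives ``$T_1$ and
$T_3$'' and ``$T_2$ and $T_4$'' can be achieved surely, but under any one
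strategy one of them has probability at most $1/4$.

The proof deals with these obstacles in turn. We first attach a \emph{cost}
to a strategy, which bounds how much its branching can amplify errors, and
show that every strategy can be replaced, with small loss, by one of cost
$\poly(1/\epsilon)$. This bound does not depend on the OBMDP. Next we
approximate the convex hull of the achievable set by polynomially many linear
programs, each of which covers an unbounded number of generations. Finally,
we show that the convex hull can be used at every node of small influence.
The remaining nodes form polynomially many paths, possibly of exponential
length, which we treat by repeated doubling.

\medskip
\noindent\textbf{Related work.}
The closest work is \cite{EM20}, whose model and notion of strategy we use.
We know of no earlier published approximation algorithm for this model with
two or more targets. Single-target reachability was solved for branching MDPs
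by Etessami, Stewart and Yannakakis \cite{ESY18}, whose algorithm we use as a
subroutine, and was studied for branching concurrent games in \cite{EMSY19}.
Gorlin and Ramakrishnan \cite{GR16} give a decidable ``separable'' fragment
of a probabilistic fixed-point logic. It covers single-target reachability,
and it requires, roughly, that different conjuncts concern different
subtrees. Przyby{\l}ko and Skrzypczak \cite{PS16} prove undecidability for
branching games with general regular tree objectives. As noted in
\cite{EM20}, this has no implications for multi-objective reachability.

Approximate Pareto sets were studied in general by Papadimitriou and
Yannakakis \cite{PY00}, and our flow linear programs are modelled on those of
\cite{EKVY08}. Both of these papers use relative error, whereas ours is
additive. The device by which we linearize branching resembles uniformization
of continuous-time Markov chains, and its analysis adapts the usual bound on
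the quadratic variation of a bounded martingale. That many small independent
contributions behave almost convexly is the idea of the Shapley--Folkman
lemma. Our undecidability proof passes through MDPs whose discount factors
depend on both the state and the objective. Chatterjee, Forejt and Wojtczak
\cite{CFW13} considered that model and treated the cases in which the
discount depends on only one of the two; see also \cite{FS94}.

\medskip
\noindent\textbf{Organization of the paper.}
Section~\ref{sec:background} gives definitions and introduces plans, which
are finite descriptions of strategies. Section~\ref{sec:cost} shows that
plans of small cost suffice. Section~\ref{sec:convex} gives the algorithm for
the convex problem, and Section~\ref{sec:pareto} the algorithm for the Pareto
curve. Section~\ref{sec:undec} proves the lower bounds.

\section{Background}\label{sec:background}

We define OBMDPs directly in simple normal form, to which the general model
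reduces in polynomial time \cite{EM20}.

\begin{definition}
An \textbf{OBMDP} $\A$ is a finite set of non-terminals, each of one of three
forms. A \emph{probabilistic} non-terminal has a rational probability
distribution over the non-terminals and the empty symbol $\varnothing$. A
\emph{controlled} non-terminal has a non-empty set of successor
non-terminals, one for each action. A \emph{branching} non-terminal has an
ordered pair of successor non-terminals. We write $|\A|$ for the bit encoding
length of $\A$.
\end{definition}

A play is a tree grown from a start non-terminal $X_0$. A probabilistic node
gets one child, drawn from its distribution. A controlled node gets one
child, chosen by the controller. A branching node gets both successors, as
its left and right child. The \emph{ancestor history} of a node is the
sequence of labels and left/right positions on the path from the root to it.
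A \emph{strategy} $\sigma$ maps each ancestor history that ends in a
controlled non-terminal to a distribution on its actions. All random choices
are made independently. We write $\Pr^\sigma_X$ for the resulting probability
measure when the play starts at $X$, and $\Pr^*_X$ for the supremum over
$\sigma$.

Let $T_q$, $q\in K$, be the target non-terminals, let $k=|K|$, and let
$R\subseteq K$ be the random set of those $q$ for which the event
$\Reach(T_q)$ occurs. Let $\F$ be the collection of all upward closed
families $F\subseteq 2^K$. The monotone objectives are the events $R\in F$
with $F\in\F$.

\begin{definition}\label{def:pareto}
An \textbf{$\epsilon$-Pareto set} is a finite set $\Pi\subseteq\Q^{\F}$ such
that:
\begin{enumerate}[label=(\alph*)]
\item for every $p\in\Pi$ there is a strategy $\sigma$ with
$\Pr^\sigma_{X_0}[R\in F]\ge p_F$ for all $F\in\F$;
\item for every strategy $\sigma$ there is $p\in\Pi$ with
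$p_F\ge\Pr^\sigma_{X_0}[R\in F]-\epsilon$ for all $F\in\F$.
\end{enumerate}
\end{definition}

Projecting $\Pi$ onto any list of monotone objectives approximates the Pareto
curve for that list. Until Section~\ref{sec:undec}, $k$ is fixed and
$1/\epsilon$ is a positive integer.

We make two simplifications, neither of which changes the set of achievable
distributions of $R$. We replace each target by a branching non-terminal with
two children, a new childless target and a copy of the old non-terminal that
carries its rules. We also split each probabilistic or controlled choice into
a cascade of binary choices, and treat $\varnothing$ as a childless
non-terminal. Thus \emph{targets are leaves, and every non-terminal has at
most two successors}.

\medskip
\noindent\textbf{Hitting vectors.}
Let $d=2^k-1$. The \emph{hitting vector} of a random set $R\subseteq K$ is
the vector $y\in[0,1]^d$ with $y_S=\Pr[R\cap S\ne\emptyset]$ for
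$\emptyset\ne S\subseteq K$. We write $y_q$ for $y_{\{q\}}$. Products and
inequalities of vectors are coordinatewise, a scalar also stands for a
constant vector, and $\|\cdot\|$ is the maximum norm. With $y_\emptyset=0$,
we have
$\Pr[R=A]=\sum_{B\subseteq A}(-1)^{|A\setminus B|}(1-y_{K\setminus B})$.
Hence $\Pr[R\in F]=\pi_F(y)$ for an affine function $\pi_F$ satisfying
\begin{equation}\label{eq:lip}
|\pi_F(y)-\pi_F(y')|\le 3^k\|y-y'\|.
\end{equation}

The union of two independent sets has hitting vector
$y\oplus y':=y+y'-yy'$. On $[0,1]$ the operation $\oplus$ is monotone, and
for $\lambda\in[0,1]$,
\begin{equation}\label{eq:oplus}
(\lambda u)\oplus(\lambda v)\ge\lambda(u\oplus v),\qquad
|u\oplus v-u'\oplus v'|\le|u-u'|\oplus|v-v'|\le|u-u'|+|v-v'|.
\end{equation}
(For the second inequality, couple two pairs of coins.) If $Y_1,Y_2$ are
independent random numbers in $[0,1]$ with variances $V_1,V_2$, then
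\begin{equation}\label{eq:var}
\Var(Y_1\oplus Y_2)=V_1V_2+V_1(1-\E Y_2)^2+V_2(1-\E Y_1)^2.
\end{equation}

\medskip
\noindent\textbf{Single-target values.}
A \emph{symbol} is a pair $s=(X,L)$ of a non-terminal and a set
$L\subseteq K$ of \emph{live} targets. Put
$a(s)=\Pr^*_X[R\cap L\ne\emptyset]$. For fixed $L$, this value is the
weighted average, the maximum, or the $\oplus$ of the values of the
successors of $X$, according as $X$ is probabilistic, controlled or
branching. We use the following result.

\begin{theorem}[{\cite[Sections 3, 7 and 8]{ESY18}}]\label{thm:esy}
The supremum probability of reaching a given set of types in a branching MDP
can be approximated within additive error $2^{-j}$ in time polynomial in the
size of the model and in $j$. It is approached by randomized strategies that
depend only on the current type.
\end{theorem}

By its second sentence, the theorem applies to our strategies, and hence to
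$a(s)$. We have $a(X,L)>0$ exactly when some path of rules leads from $X$ to
a target in $L$, and then a shortest such path gives
$a(X,L)\ge2^{-\poly(|\A|)}$. So in polynomial time we can compute rationals
$\underline a(s)$ with $a(s)/2\le\underline a(s)<a(s)$ if $a(s)>0$, and
$\underline a(s)=0$ otherwise. Put $\alpha(s)=\min\{1,2\underline a(s)\}$, so
that
\[
a(s)\le\alpha(s)\le2a(s).
\]

\medskip
\noindent\textbf{Plans.}
Set $\epsilon'=\epsilon/(4\cdot3^k)$ and $\xi=(\epsilon')^2/d$. The following
\emph{moves} are available at a symbol $s=(X,L)$.
\begin{itemize}
\item \emph{Terminal moves} emit a random set and have no children. The move
$\stopm$ emits $\emptyset$. For $q\in L$, the move $\quit_q$ emits $\{q\}$
with probability $\underline a(X,\{q\})$, and $\emptyset$ otherwise. If
$X=T_q$ and $q\in L$, there is also a move that surely emits $\{q\}$.
\item \emph{Averaging moves} have one or two children $s_i$, with positive
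weights $p_i$ that sum to $1$. If $X$ is probabilistic, the children are its
successors, paired with $L$, and the weights are their probabilities. If $X$
is controlled, the children are one or both successors, paired with $L$, and
the weights are any multiples of $\xi$. For every $X$ and every
$L'\subseteq L$ there is a \emph{drop} move, with the single child $(X,L')$.
\item If $X$ is branching, the \emph{branching move} has the two successors,
paired with $L$, as its children $s_1,s_2$.
\end{itemize}
Writing $c$ for the hitting vector of a terminal move, the three kinds of
move satisfy, respectively,
\begin{equation}\label{eq:super}
0\le c\le a(s),\qquad \sum\nolimits_i p_ia(s_i)\le a(s),\qquad
a(s_1)\oplus a(s_2)=a(s).
\end{equation}

\begin{definition}
A \textbf{plan} from $s$ is a finite tree with root symbol $s$, in which each
node carries a symbol and a move at that symbol, and has the children that
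the move prescribes. A \textbf{mixed plan} may also contain \emph{lottery}
nodes. A lottery node has finitely many children, all with its own symbol,
and arbitrary non-negative weights that sum to $1$.
\end{definition}

A \emph{run} of a mixed plan proceeds to a random child at averaging and
lottery nodes, and to both children at branching nodes. Its outcome is the
union of the sets emitted. For a node $v$, let $P(v)$ be the probability that
the run visits $v$, let $a(v)$ be the value of $a$ at its symbol, and let
$v_i$ denote its children. The \emph{value} $y(v)$ is the hitting vector of a
run started at $v$. The \emph{cost} $G(v)$ is $0$ at terminal nodes. At
averaging and lottery nodes, both $y$ and $G$ are weighted averages over the
children. At branching nodes,
\[
y(v)=y(v_1)\oplus y(v_2),\qquad G(v)=G(v_1)+G(v_2)+a(v_1)a(v_2).
\]
The value and cost of a mixed plan are those of its root. So its cost is
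$\sum P(v)a(v_1)a(v_2)$, summed over branching nodes. An \emph{antichain} is
a set of nodes none of which is an ancestor of another.

\begin{proposition}\label{prop:plans}
\leavevmode
\begin{enumerate}[label=(\arabic*.)]
\item In a mixed plan, $0\le y(v)\le a(v)$ at every node.
\item If $U$ is an antichain in a mixed plan from $s$ of cost $G$, then
$\sum_{u\in U}P(u)(a(u)+G(u))\le a(s)+G$.
\item Resolving all lotteries of a mixed plan independently gives a random
plan, whose expected value and cost are those of the mixed plan.
\item For every plan from $(X,L)$ with value $y$ there is a strategy $\sigma$
with $\Pr^\sigma_X[R\in F]\ge\pi_F(y)$ for all $F\in\F$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first three statements follow by induction on the tree, using
\eqref{eq:super}. For (2.), note that at a branching node $a+G$ is the sum of
its values at the two children. For (4.), let $\sigma$ follow the plan. This
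is possible because, in the absence of lotteries, the ancestor history
determines the position in the plan. At a move $\quit_q$ at non-terminal
$X'$, let $\sigma$ switch to a strategy that reaches $T_q$ with probability
at least $\underline a(X',\{q\})$. At $\stopm$, let it continue arbitrarily.
The play can then be coupled with a run of the plan so that $R$ contains the
outcome of the run.
\end{proof}

\section{Plans of small cost}\label{sec:cost}

By Proposition~\ref{prop:plans}(2.), errors proportional to $a(v)$ are
amplified by at most the cost. In this section we show that the cost can be
kept polynomial. Put
\[
\gamma=\frac{\epsilon}{72k^2},\qquad G_0=\frac{48k^6}{\gamma^{16}}.
\]

\begin{theorem}\label{thm:cost}
For every strategy $\sigma$ there is a plan from $(X_0,K)$, of cost at most
$G_0$, whose value $y$ satisfies
$\pi_F(y)\ge\Pr^\sigma_{X_0}[R\in F]-\epsilon/2$ for all $F\in\F$.
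\end{theorem}

The proof uses two lemmas. The first turns a strategy into a plan.

\begin{lemma}\label{lem:round}
Let $y^\sigma$ be the hitting vector of $R$ under $\sigma$. There is a plan
$\mathcal T^\circ$ from $(X_0,K)$, without drop or quit moves, whose value
$y^\circ$ satisfies $\|y^\circ-y^\sigma\|\le\epsilon'$.
\end{lemma}

\begin{proof}
Unfold $\sigma$ to a finite depth and play $\stopm$ there. If the depth is
large enough, the value of the resulting tree is within $\epsilon'/4$ of
$y^\sigma$. This tree is a plan, except that its weights $(t,1-t)$ at
controlled nodes need not be multiples of $\xi$. Round each such $t$
independently to an adjacent multiple $\tilde t$ of $\xi$, with
$\E\tilde t=t$. Then $\Var\tilde t\le\xi\min\{t,1-t\}\le2\xi t(1-t)$.

Fix a coordinate. At each node, let $y$ be the value before rounding and $Y$
the value after it, so that $\E Y=y$. We show by induction that
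$\Var Y\le2\xi y(1-y)$. At an averaging node with two children,
\begin{align*}
\Var Y&\le t\Var Y_1+(1-t)\Var Y_2+(y_1-y_2)^2\Var\tilde t\\
&\le2\xi\big(ty_1(1-y_1)+(1-t)y_2(1-y_2)+t(1-t)(y_1-y_2)^2\big)
=2\xi y(1-y).
\end{align*}
At a branching node, \eqref{eq:var} and $2\xi\le1$ give
\[
\Var Y\le2\xi(1-y_1)(1-y_2)\big(y_1y_2+y_1(1-y_2)+y_2(1-y_1)\big)
=2\xi(1-y)y.
\]
So every coordinate at the root has variance at most $\xi/2$, and some
rounding moves the value by at most $\sqrt{d\xi/2}<3\epsilon'/4$.
\end{proof}

For a node $v$ of a mixed plan and $q\in K$, let $w_q(v)$ be the probability
that $q$ is not emitted outside the subtree of $v$, given that $v$ is
visited. Formally, $w_q(v)$ is the product of $1-y_q(u)$ over the nodes $u$
that are children of a branching proper ancestor of $v$ and do not lie on the
path to $v$.

\begin{lemma}\label{lem:discount}
In a mixed plan, for every antichain $U$ and all $q,r\in K$,
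\[
\sum_{u\in U}P(u)\sqrt{w_q(u)}\,y_q(u)\le1,\qquad
\sum_{v\ \mathrm{branching}}P(v)\,w_q(v)w_r(v)\,y_q(v_1)y_r(v_2)\le1.
\]
\end{lemma}

\begin{proof}
We show by induction that both sums are at most $y_q(v)$, where $v$ is the
root. For the first sum we may assume that $v\notin U$. Only the case of a
branching root needs an argument. Since $\sqrt{1-x}\le1-x/2$, the first sum
is at most
\[
\sqrt{1-y_q(v_2)}\,y_q(v_1)+\sqrt{1-y_q(v_1)}\,y_q(v_2)
\le y_q(v_1)\oplus y_q(v_2).
\]
In the second sum the root contributes $y_q(v_1)y_r(v_2)$, the left subtree
at most $(1-y_r(v_2))y_q(v_1)$, and the right subtree at most
$(1-y_q(v_1))y_q(v_2)$. These add up to $y_q(v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
We prune the plan $\mathcal T^\circ$ of Lemma~\ref{lem:round}. The idea is to
drop a target $q$ wherever $w_q$ is small, since $q$ is then almost certain
to be emitted elsewhere. The nodes that emit it elsewhere might drop it for
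the same reason, so $w_q$ has to be measured in the pruned plan itself. We
achieve this by a fixed point argument. Put
\[
\rho=\gamma^4,\qquad\beta=\gamma^3/k^2,\qquad\kappa=\gamma\beta/4.
\]
For a node $v$ of $\mathcal T^\circ$ with non-terminal $X$, write
$y^\circ(v)$ for its value. By Proposition~\ref{prop:plans}(4.),
$y^\circ_q(v)\le a(X,\{q\})$.

\medskip\noindent\emph{Construction.}
For each such $v$ and each $L\subseteq K$ we define a mixed plan from
$(X,L)$, the \emph{block} $[v,L]$. It begins with three steps.
\begin{enumerate}
\item A lottery selects a set $D\subseteq L$, which contains each $q\in L$
independently with probability $\theta_q$.
\item A second lottery plays $\quit_q$ with probability $\gamma$ for each
$q\in D$. With the remaining probability $1-\gamma|D|$, it drops to
$L'=L\setminus D$.
\item The node so reached is called \emph{poor} if
$\sum_{q\in L'}y^\circ_q(v)<\beta\,a(X,L')$. A poor node is a lottery that
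plays $\quit_q$ for a uniformly random $q\in L'$. Any other node copies the
move of $v$, with the blocks $[v_i,L']$ as its children. (If $v$ emits a
target outside $L'$, the node plays $\stopm$.)
\end{enumerate}
Let $\mathcal T$ be the block of the root of $\mathcal T^\circ$ with $L=K$.
Each occurrence of a block in $\mathcal T$ has its own parameters
$\theta_q\in[0,1]$. The tree is finite, and each $w_q(u)$ in $\mathcal T$ is
a continuous function of all the parameters. Take a continuous
$\varphi:[0,1]\to[0,1]$ that equals $1$ on $[0,\rho]$ and $0$ on $[2\rho,1]$.
By Brouwer's theorem, we can choose the parameters so that
$\theta_q=\varphi(w_q(u))$ at the root $u$ of every block and for every
$q\in L$. The number $w_q$ does not change during the three steps. So, at
nodes of these steps that are visited with positive probability,
\begin{equation}\label{eq:fixed}
q\in D\ \Longrightarrow\ w_q<2\rho,\qquad\qquad
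q\in L'\ \Longrightarrow\ w_q>\rho.
\end{equation}

\medskip\noindent\emph{Cost.}
We first show that the root $u$ of a block $[v,L]$ satisfies
\begin{equation}\label{eq:keep}
y_q(u)\ge\tfrac\gamma2(1-\gamma|L|)\,y^\circ_q(v)\qquad(q\in L).
\end{equation}
Assume this for the children of $v$. Then each step-3 node $z$ satisfies the
same bound, with $L'$ in place of $L$. If $z$ is poor, this is because
$y_q(z)\ge a(X,\{q\})/(2k)$. Otherwise it follows from the first inequality
of \eqref{eq:oplus}. Now condition on $D$. A target $q\in D$ is emitted with
probability at least $\frac\gamma2a(X,\{q\})$. For $q\in L'$, use
$(1-\gamma|D|)(1-\gamma|L'|)\ge1-\gamma|L|$. This proves \eqref{eq:keep}.

Still conditioning on $D$, the emission probabilities of the targets in $L'$
sum to at least $\kappa\,a(X,L')$. Indeed, their sum is at least
$a(X,L')/(4k)$ if $z$ is poor, and at least
$\frac\gamma4\sum_{q\in L'}y^\circ_q(v)\ge\kappa\,a(X,L')$ if it is not.
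Since $a(X,L)\le a(X,L')+\sum_{q\in D}a(X,\{q\})$, we obtain
\begin{equation}\label{eq:rich}
\sum\nolimits_{q\in L}y_q(u)\ge\kappa\,a(u).
\end{equation}
Every branching node $z$ of $\mathcal T$ is a step-3 node, and its children
are roots of blocks. If $P(z)>0$, then \eqref{eq:fixed} and \eqref{eq:rich}
give
\[
a(z_1)a(z_2)\le(\kappa\rho)^{-2}\sum_{q,r\in L'}
w_q(z)w_r(z)\,y_q(z_1)y_r(z_2).
\]
By Lemma~\ref{lem:discount}, the cost of $\mathcal T$ is at most
$k^2/(\kappa\rho)^2=G_0/3$.

\medskip\noindent\emph{Loss.}
Draw a child at every averaging node of $\mathcal T^\circ$, and use the same
choice in all copies of that node in $\mathcal T$. Use fresh randomness for
lotteries and quit moves. A run of $\mathcal T$ enters at most one block for
each $v$, so this is a coupling of the two runs. Let $R^\circ$ and $R'$ be
the outcomes of $\mathcal T^\circ$ and $\mathcal T$.

Suppose that $q\in R^\circ\setminus R'$, and consider the path to the
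leftmost leaf that emits $q$ in the run of $\mathcal T^\circ$. The run of
$\mathcal T$ follows this path, with $q$ live, up to a block $[v,L]$ in which
one of the following happens:
\begin{enumerate}[label=(\roman*)]
\item $q\notin D$, and step 2 plays a quit move;
\item $q\in D$;
\item $q\in L'$, and the run reaches a poor node.
\end{enumerate}
Given the run of $\mathcal T^\circ$, the path is fixed, and each target
enters $D$ at most once along it. So case (i) has probability at most
$k\gamma$.

In case (ii) let $z$ be the step-2 node, and in case (iii) the poor node.
Then $z$ is visited, $q$ is not emitted outside its subtree, and the run of
$\mathcal T^\circ$ from $v$ emits $q$. For a given $z$, by independence, this
has probability $P(z)w_q(z)y^\circ_q(v)$. In each of the two cases, the
possible nodes $z$ form an antichain.

In case (ii) we have $y^\circ_q(v)\le2y_q(z)/\gamma$ and $w_q(z)<2\rho$. By
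Lemma~\ref{lem:discount}, its probability is at most
$2\sqrt{2\rho}/\gamma\le3\gamma$. In case (iii) we have
$y^\circ_q(v)<\beta a(X,L')\le2k\beta\sum_{r\in L'}y_r(z)$, and $w_r(z)>\rho$
for all $r\in L'$. By the same lemma, applied to each $r$, its probability is
at most $2k^2\beta/\sqrt\rho=2\gamma$. Summing over $q$,
\[
\Pr[R^\circ\not\subseteq R']\le k(k+5)\gamma\le\epsilon/12.
\]

Finally, resolve the lotteries of $\mathcal T$. By Markov's inequality,
applied twice, some resolution is a plan of cost at most $G_0$ for which
$\Pr[R^\circ\not\subseteq R']\le\epsilon/4$. Since $F$ is upward closed, the
value $y$ of this plan satisfies $\pi_F(y)\ge\pi_F(y^\circ)-\epsilon/4$. The
theorem now follows from Lemma~\ref{lem:round} and \eqref{eq:lip}.
\end{proof}

\section{Algorithm for approximating the values of mixed plans}
\label{sec:convex}

A plan of small cost may still be exponentially deep. It may also branch
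exponentially often along a path, because $a(v_1)a(v_2)$ can be exponentially
small. So we cannot afford a rounding error at every move.

The only non-linear term in the recursion for $y$ is the product
$y(v_1)y(v_2)$. Our algorithm lets the $i$th child, with a certain
probability $t_i$, behave according to a vector $b_i$ found in the previous
round, and it replaces the product by $b_1b_2$. The $b_i$ range over a finite
table, and what remains is a linear program. A solution of this program could
gain from a vector $b_i$ that is unrepresentative of the child. But such a
vector creates variance, and a potential function will bound the total
variance available.

Let $1/\zeta$ be a positive integer, and put
\[
\eta=\zeta^2/140,\qquad\Lambda=\eta^{-2},\qquad\delta=\eta^3,\qquad
J=4\eta^{-3}.
\]
For a branching move with children $s_1,s_2$, we abbreviate $a_i=a(s_i)$ and
$\alpha_i=\alpha(s_i)$, and define
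\[
t_1=\min\{1,\Lambda\alpha_2\},\qquad t_2=\min\{1,\Lambda\alpha_1\},\qquad
h(b_1,b_2)=t_1b_1+t_2b_2-b_1b_2.
\]
Since $t_1\ge a_2$ and $t_2\ge a_1$, and since $\Lambda\delta=\eta$, we have
\begin{equation}\label{eq:h}
0\le\frac{\partial h}{\partial b_i}\le t_i\ \text{ on }[0,a_1]\times[0,a_2],
\qquad\qquad t_i\,\delta\alpha_i\le\eta\,\alpha_1\alpha_2.
\end{equation}
Let $\Gamma(s)$ be the set of vectors in $[0,\alpha(s)]^d$ whose coordinates
are multiples of $\delta\alpha(s)$. The algorithm, given in
Figure~\ref{fig:convex}, computes partial functions $C_j(s,\cdot)$ on
$\Gamma(s)$.

\begin{figure}[ht]
\small
\begin{enumerate}[label=\Roman*.]
\item For each symbol $s$, let $(0,0)$ be the only \emph{$0$-feasible} pair.
Put $C_0(s,0)=0$, and leave $C_0(s,\cdot)$ undefined elsewhere.
\item For $j=1,\dots,J$:
\begin{enumerate}[label=\arabic*.]
\item Form the following \emph{linear moves}. Each linear move $r$ belongs to
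a symbol $s_r$, and has weighted children, an output $o_r\in\Q^d$, and a
charge $\chi_r\ge0$.
\begin{itemize}
\item[-] A terminal move has no children, its hitting vector as output, and
charge $0$.
\item[-] An averaging move has its own children and weights, output $0$, and
charge $0$.
\item[-] A branching move yields one linear move for each pair $(b_1,b_2)$
such that both $C_{j-1}(s_i,b_i)$ are defined. It has children $s_i$ with
weights $1-t_i$, output $h(b_1,b_2)$, and charge
$\alpha_1\alpha_2+\sum_it_iC_{j-1}(s_i,b_i)$.
\end{itemize}
\item Let $p_r(s')$ be the total weight of the children of $r$ with symbol
$s'$. A \emph{flow from $s$} is a vector $f\ge0$ such that, for every symbol
$s'$,
\[
\sum\nolimits_{r:\,s_r=s'}f_r=\mathbf 1[s'=s]+\sum\nolimits_rf_r\,p_r(s').
\]
For each such flow, call the pair $(\sum_rf_ro_r,\ \sum_rf_r\chi_r)$
\emph{$j$-feasible at $s$}.
\item For each $s$ and each $b\in\Gamma(s)$, use linear programming to
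minimize $g$ over the $j$-feasible pairs $(x,g)$ at $s$ with
$b\le x\le b+\delta\alpha(s)$. If there is such a pair, let $C_j(s,b)$ be the
minimum, rounded up to a multiple of $\delta\alpha(s)$. (If $\alpha(s)=0$,
the move $\stopm$ shows that the minimum is $0$.)
\end{enumerate}
\item \textbf{Output} the sets
$B(s)=\{b\mid C_j(s,b)\le13\alpha(s)/\zeta\text{ for some }0\le j\le J\}$.
\end{enumerate}
\caption{Algorithm for approximating the values of mixed plans.}
\label{fig:convex}
\end{figure}

\begin{theorem}\label{thm:convex}
For fixed $k$, the algorithm in Figure~\ref{fig:convex} runs in time
polynomial in $|\A|$, $1/\epsilon$ and $1/\zeta$. For every symbol $s$, it
outputs a set $B(s)\subseteq[0,a(s)]^d$ such that:
\begin{enumerate}[label=(\alph*)]
\item every $b\in B(s)$ is within $\zeta a(s)$ of the value of a mixed plan
from $s$;
\item for every plan from $s$, with value $y$ and cost $G$, some $b\in B(s)$
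satisfies $\|y-b\|\le\zeta(a(s)+G)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each $\Gamma(s)$ has at most $(1+1/\delta)^d$ points. So there are
polynomially many linear programs, with polynomially many variables and
constraints. The bit lengths of the constraint coefficients are bounded by a
polynomial that does not depend on $j$. An optimum is attained at a vertex,
whose entries are therefore at most $2^{\poly}$. Hence the table entries grow
by a factor of at most $2^{\poly}$ per round. Being multiples of
$\delta\alpha(s)$, they have polynomial bit length. This proves the time
bound.

For correctness, let $\Y(s)$ be the closure of the set of values of mixed
plans from $s$. It is compact and convex. For $0\le x\le a$ define
\[
\psi(a,x)=a-x^2/a,\qquad\psi(0,0)=0.
\]
This function is non-negative, continuous, concave and homogeneous, and hence
superadditive. It is non-increasing in $x$, and
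$0\le\partial\psi/\partial a\le2$. Call a pair $(x,g)$ \emph{sound at $s$} if
$0\le x\le a(s)$ and there is a \emph{witness} $y\in\Y(s)$ with
\[
|y_S-x_S|\le\eta\big(\psi(a(s),x_S)+5g\big)\qquad\text{for all }S.
\]
The sound pairs at $s$ form a closed convex set. It contains $(0,0)$ and is
closed under increasing $g$.

\begin{lemma}\label{lem:sound}
Every $j$-feasible pair at $s$ is sound at $s$.
\end{lemma}

\begin{proof}
We use induction on $j$, the case $j=0$ being clear. We first show that each
linear move $r$ of round $j$ preserves soundness. That is, if its children
have weights $p_i$ and sound pairs $(x_i,g_i)$, with witnesses $y_i$, then
\[
(x,g)=\Big(o_r+\sum\nolimits_ip_ix_i,\ \ \chi_r+\sum\nolimits_ip_ig_i\Big)
\]
is sound at $s=s_r$. For a terminal move, $x$ is its own witness. For an
averaging move, $\sum_ip_iy_i$ is a witness, by \eqref{eq:super} and the
concavity and monotonicity of $\psi$.

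Consider a branching move with vectors $b_1,b_2$. Since $C_{j-1}(s_i,b_i)$ is
defined, $b_i$ lies at most $\delta\alpha_i$ below the vector of a
$(j-1)$-feasible pair, whose charge is at most $C_{j-1}(s_i,b_i)$. That pair
is sound by induction. Hence $0\le b_i\le a_i$, and there is
$\hat y_i\in\Y(s_i)$ such that, in each coordinate,
\[
|\hat y_i-b_i|\le\eta\big(\psi(a_i,b_i)+5C_{j-1}(s_i,b_i)\big)
+\delta\alpha_i.
\]
By \eqref{eq:h} and \eqref{eq:super},
\begin{equation}\label{eq:output}
0\le o_r\le h(a_1,a_2)=a(s)-\sum\nolimits_i(1-t_i)a_i,
\end{equation}
and so $0\le x\le a(s)$. Put
\[
z_i=(1-t_i)x_i+t_ib_i,\qquad u_i=(1-t_i)y_i+t_i\hat y_i\in\Y(s_i).
\]
Then $x=z_1+z_2-b_1b_2$. We claim that $y=u_1\oplus u_2\in\Y(s)$ is a
witness. Fix a coordinate, omit it from the notation, and let
$\Delta_i=|z_i-b_i|$. We have
\begin{equation}\label{eq:err}
|y-x|\le|y-z_1\oplus z_2|+|z_1z_2-b_1b_2|
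\le|u_1-z_1|+|u_2-z_2|+a_2\Delta_1+a_1\Delta_2.
\end{equation}
The main step is the inequality
\begin{equation}\label{eq:key}
\eta\big((1-t_1)\psi(a_1,x_1)+t_1\psi(a_1,b_1)\big)+a_2\Delta_1
\le\eta\,\psi(a_1,z_1)+\tfrac\eta4a_1a_2.
\end{equation}
If $\Delta_1=0$, it follows from concavity. Otherwise $a_1>0$ and $t_1<1$, so
that $t_1=\Lambda\alpha_2\ge a_2/\eta^2$. Since
$\Delta_1=(1-t_1)|x_1-b_1|$,
\[
\psi(a_1,z_1)-(1-t_1)\psi(a_1,x_1)-t_1\psi(a_1,b_1)
=\frac{t_1(1-t_1)(x_1-b_1)^2}{a_1}\ge\frac{a_2\Delta_1^2}{\eta^2a_1}.
\]
Now \eqref{eq:key} follows from
$\Delta_1\le\Delta_1^2/(\eta a_1)+\eta a_1/4$. The same inequality holds with
the two children exchanged. Substituting into \eqref{eq:err}, and using the
second part of \eqref{eq:h}, we get
\[
|y-x|\le\eta\Big(\psi(a_1,z_1)+\psi(a_2,z_2)+\tfrac12a_1a_2
+5(g-\alpha_1\alpha_2)+2\alpha_1\alpha_2\Big).
\]
Moreover, since $a_1+a_2=a(s)+a_1a_2$,
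\[
\psi(a_1,z_1)+\psi(a_2,z_2)\le\psi(a_1+a_2,z_1+z_2)\le\psi(a_1+a_2,x)
\le\psi(a(s),x)+2a_1a_2.
\]
As $a_1a_2\le\alpha_1\alpha_2$, this gives
$|y-x|\le\eta(\psi(a(s),x)+5g)$, as claimed.

Now let $f$ be a flow from a symbol $s$. At each symbol, choose among its
linear moves $r$ with probabilities proportional to $f_r$. (A symbol at which
$f$ vanishes never receives positive weight.) Unfold these choices from $s$
for $m$ steps and then stop. Let $f^{(m)}_r$ be the total weight with which
$r$ is used in those $m$ steps. By convexity and what we have just proved,
the pair $(\sum_rf^{(m)}_ro_r,\sum_rf^{(m)}_r\chi_r)$ is sound at $s$.

By induction on $m$ we have $f^{(m)}\le f$, so $f^{(m)}$ increases to a limit
$f^\infty\le f$. This limit is a flow from $s$, and its pair is sound. The
difference $e=f-f^\infty\ge0$ satisfies the homogeneous flow equations.
Multiplying the equation for $s'$ by $a(s')$ and summing gives
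\[
\sum\nolimits_re_r\Big(a(s_r)-\sum\nolimits_{s'}p_r(s')a(s')\Big)=0.
\]
By \eqref{eq:super} and \eqref{eq:output}, each $o_r$ lies between $0$ and
the expression in parentheses. So $\sum_re_ro_r=0$. Thus $f$ has the same
output as $f^\infty$ and no smaller charge, and its pair is sound.
\end{proof}

\begin{lemma}\label{lem:complete}
For every plan from $s$, with value $y$ and cost $G$, there are $j\le J$ and
a $j$-feasible pair $(x,g)$ at $s$ with $\|x-y\|\le9\eta G$ and $g\le12G$.
\end{lemma}

\begin{proof}
For each node $v$ put $m_0(v)=a(v)$. For $j\ge1$, let $m_j(v)$ be $0$ at a
terminal node, the weighted average over the children at an averaging node,
and
\[
m_j(v)=\sum\nolimits_i\big((1-t_i)m_j(v_i)+t_im_{j-1}(v_i)\big)
\]
at a branching node. Since $t_1a_1+t_2a_2\le4\Lambda a_1a_2$, induction on
the tree gives $\sum_{j=1}^Jm_j(v)\le4\Lambda G(v)$. So at the root,
$m_j\le4\Lambda G/J=\eta G$ for some $j$. It therefore suffices to show that
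for all $v$ and all $j\le J$ there is a $j$-feasible pair at the symbol of
$v$ with
\[
\|x-y(v)\|\le m_j(v)+8\eta G(v),\qquad g\le12G(v).
\]

For $j=0$ take $(0,0)$. For $j\ge1$ we use induction on the tree. One unit of
a linear move, together with flows from its children scaled by their weights,
is a flow. This settles terminal and averaging nodes.

At a branching node, take the $j$-feasible pairs of the two children. Take
also their $(j-1)$-feasible pairs, and round their vectors down to points
$b_i\in\Gamma(s_i)$, as Lemma~\ref{lem:sound} allows. Then
\[
\|b_i-y(v_i)\|\le m_{j-1}(v_i)+8\eta G(v_i)+\delta\alpha_i,\qquad
C_{j-1}(s_i,b_i)\le12G(v_i)+\delta\alpha_i.
\]
Apply the linear move for $(b_1,b_2)$. We have
$y(v)=\sum_i(1-t_i)y(v_i)+h(y(v_1),y(v_2))$. So, by \eqref{eq:h}, the
resulting pair satisfies
\begin{align*}
\|x-y(v)\|&\le m_j(v)+8\eta\big(G(v_1)+G(v_2)\big)+2\eta\alpha_1\alpha_2,\\
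g&\le12\big(G(v_1)+G(v_2)\big)+(1+2\eta)\alpha_1\alpha_2.
\end{align*}
Since $\alpha_1\alpha_2\le4a_1a_2$, both bounds follow.
\end{proof}

We return to the theorem. If $a(s)=0$, then $B(s)=\{0\}$ and every plan from
$s$ has value $0$. So assume that $a(s)>0$. By Lemma~\ref{lem:sound}, each
$b\in B(s)$ lies in $[0,a(s)]^d$, and its distance from $\Y(s)$ is at most
\[
\delta\alpha(s)+\eta\big(a(s)+65\alpha(s)/\zeta\big)
\le133\,\eta\,a(s)/\zeta<\zeta a(s).
\]
This proves (a). For (b), if $G\ge a(s)/\zeta$, take $b=0$. Otherwise, round
the vector of Lemma~\ref{lem:complete} down to a point $b\in\Gamma(s)$. Then
$C_j(s,b)\le12G+\delta\alpha(s)\le13\alpha(s)/\zeta$, so $b\in B(s)$, and
$\|y-b\|\le9\eta G+\delta\alpha(s)\le\zeta(a(s)+G)$.
\end{proof}

\section{Algorithm for approximating the Pareto curve}\label{sec:pareto}

A strategy cannot in general carry out a lottery, because the result would
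have to be shared by different subtrees. We therefore use the sets $B(s)$
only at nodes of small influence, where the lotteries can be resolved in
advance with little effect on the value. From now on,
\[
M=1+G_0,\qquad\zeta=\frac{(\epsilon')^2}{64\,dM},\qquad
N=\frac{8M}\zeta,\qquad\tau=\frac\zeta{2N}.
\]

A \emph{skeleton} is defined like a plan, except that a leaf with symbol $s$
may carry a vector $b\in B(s)$ instead of a move. We call such a leaf a
\emph{summary}. Each node of a skeleton has a \emph{signature}
$(x,e,V)\in[0,1]^{d+2}$, which consists of an estimate of the value, a bound
on its bias, and a bound on its variance. It is defined as follows:
\begin{itemize}
\item at a terminal move with hitting vector $c$, it is $(c,0,0)$;
\item at a summary, it is $(b,\ \zeta\alpha(s),\ \alpha(s)^2)$;
\item at an averaging move, it is
$(\sum_ip_ix_i,\ \sum_ip_ie_i,\ \sum_ip_i^2V_i)$;
\item at a branching move, it is
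$(x_1\oplus x_2,\ e_1\oplus e_2,\ V_1\oplus V_2)$.
\end{itemize}

\begin{lemma}\label{lem:derand}
If a skeleton from $s$ has signature $(x,e,V)$ at its root, then some plan
from $s$ has a value within $e+\sqrt{dV}$ of $x$.
\end{lemma}

\begin{proof}
Replace each summary by the mixed plan of Theorem~\ref{thm:convex}(a), and
resolve all lotteries independently. Let $Y$ be the resulting random value at
a node of the skeleton. We show that $|\E Y_S-x_S|\le e$ and $\Var Y_S\le V$
for every $S$, where $(x,e,V)$ is the signature of that node. At a summary
this follows from Proposition~\ref{prop:plans}(1.) and (3.). At an averaging
node it follows from independence. At a branching node, the bound on the mean
follows from \eqref{eq:oplus}. The bound on the variance follows from
\eqref{eq:var}, because a random number $Z\in[0,1]$ satisfies
$(1-\E Z)^2\le1-\Var Z$. So at the root $\E\|Y-\E Y\|^2\le dV$, and some
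resolution has the required value.
\end{proof}

A \emph{link} from $s$ to $s'$ is a move at $s$ with a distinguished child of
symbol $s'$, whose other child, if it has one, is a summary. There are
polynomially many links. A \emph{chain} is a possibly empty sequence of
links, each starting at the symbol where the previous one ends. A link maps
the signature of its distinguished child to its own signature, and in each
coordinate this map has the form
\begin{equation}\label{eq:affine}
z\mapsto\omega+(1-\ell)z,\qquad0\le\omega\le\ell\le1.
\end{equation}
The same holds for chains, since the composition of $(\ell_1,\omega_1)$ with
$(\ell_2,\omega_2)$ is
$(\ell_1\oplus\ell_2,\ \omega_1+(1-\ell_1)\omega_2)$.

Let $n$ be the number of symbols, and let $\mu$ be the least positive number
among the weights of averaging moves and the numbers $\alpha(s)/2$. Let $H$
be the least integer with $2^H\ge n\,(1+2M/(\zeta\mu))$. It is polynomially
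bounded. We build skeletons by three kinds of \emph{operation}: creating a
leaf, placing a move above one or two skeletons, and placing a chain of at
most $2^H$ links above a skeleton.

\begin{lemma}\label{lem:skeleton}
For every plan from $s$ with value $y$ and cost at most $G_0$, there is a
skeleton from $s$, built by at most $N$ operations, whose signature satisfies
$\|x-y\|\le\zeta M$, $e\le2\zeta M$ and $V\le4\zeta M$.
\end{lemma}

\begin{proof}
Call a node $v$ \emph{heavy} if $P(v)a(v)>\zeta$. By \eqref{eq:super}, the
parent of a heavy node is heavy. Let $U$ be the antichain of topmost nodes
that are not heavy. Replace each $u\in U$ by the summary that
Theorem~\ref{thm:convex}(b) provides. By \eqref{eq:oplus} and
Proposition~\ref{prop:plans}(2.),
\[
\|x-y\|\le\zeta\sum_{u\in U}P(u)\big(a(u)+G(u)\big)\le\zeta M.
\]
In the same way, $e\le2\zeta\sum_UP(u)a(u)\le2\zeta M$ and
$V\le4\sum_U(P(u)a(u))^2\le4\zeta M$.

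If the root is not heavy, the skeleton is a single leaf. Otherwise, the heavy
nodes without a heavy child form an antichain, so there are at most $M/\zeta$
of them. Hence at most $2M/\zeta$ heavy nodes have zero or two heavy
children. All other heavy nodes lie on chains, one above each of these.
Counting each such node, its summaries and its chain gives at most
$8M/\zeta=N$ operations.

It remains to bound the length of a chain. Its nodes have $P>\zeta$. Call a
link \emph{idle} if it has only one child, or if it is a branching move whose
summary has $a=0$. Idle links act as the identity. Any other averaging link
decreases $P$ by at least $\zeta\mu$. Any other branching link contributes at
least $\zeta\mu$ to $\sum_UP(u)a(u)\le M$. So a chain has at most
$2M/(\zeta\mu)$ links that are not idle. Whenever a sequence of consecutive
idle links starts and ends at the same symbol, delete it. This changes no
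signature, and leaves fewer than $n$ consecutive idle links. The chain then
has at most $2^H$ links.
\end{proof}

\begin{lemma}\label{lem:chains}
In polynomial time one can compute, for all symbols $s,s'$, a set
$\mathcal M(s,s')$ of maps that have the form \eqref{eq:affine} in each
coordinate, with the following property. The map of every chain from $s$ to
$s'$ with at most $2^H$ links is within $\tau$, uniformly on $[0,1]^{d+2}$,
of a member of $\mathcal M(s,s')$. Conversely, every member is within $\tau$
of the map of such a chain.
\end{lemma}

\begin{proof}
Let $\nu=\tau/(2(H+2)^2)$. To \emph{round} a pair $(\ell,\omega)$, first
round $\ell$ down to a binary floating point number $\tilde\ell$ with
$\lceil\log_2(1/\nu)\rceil+1$ significant bits. Then round
$\min\{\omega,\tilde\ell\}$ down to a multiple $\tilde\omega$ of
$\nu\tilde\ell$. This changes $\ell$ by at most $\nu\ell$, and $\omega$ by at
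most $2\nu\ell$.

Level $0$ consists of the rounded maps of the links and of the empty chains,
each stored with its two end symbols. Level $i+1$ consists of the rounded
compositions of two maps of level $i$ whose end symbols match. Let
$\mathcal M$ be level $H$. Composition does not decrease $\ell$, so a
non-zero $\tilde\ell$ is never smaller than the least non-zero one at level
$0$, which is at least $2^{-\poly}$. Hence every level has polynomial size.

Each chain of at most $2^i$ links gives rise to a map of level $i$, by
repeated halving, and each map of level $i$ arises from such a chain. We
claim that in each coordinate the exact pair $(\ell,\omega)$ and the computed
pair $(\tilde\ell,\tilde\omega)$ satisfy
\[
(1-(i+1)\nu)\,\ell\le\tilde\ell\le\ell,\qquad
|\tilde\omega-\omega|\le(i+2)^2\nu\ell.
\]
This holds at level $0$. The first bound passes to the next level by
\eqref{eq:oplus}. For the second, the error of a composition, before
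rounding, is at most
\[
|\tilde\omega_1-\omega_1|+(1-\ell_1)|\tilde\omega_2-\omega_2|
+(\ell_1-\tilde\ell_1)\le\big((i+2)^2+i+1\big)\,\nu\,(\ell_1\oplus\ell_2).
\]
Rounding adds at most $2\nu(\ell_1\oplus\ell_2)$, and
$(i+2)^2+i+3\le(i+3)^2$. This proves the claim. At level $H$, the exact and
the computed map therefore differ by at most $2(H+2)^2\nu=\tau$.
\end{proof}

\begin{figure}[ht]
\small
\begin{enumerate}[label=\Roman*.]
\item Compute the numbers $\underline a(s)$ and $\alpha(s)$, the sets $B(s)$
of Theorem~\ref{thm:convex}, and the sets $\mathcal M(s,s')$ of
Lemma~\ref{lem:chains}.
\item For $i=1,\dots,N$ and each symbol $s$, let $Z_i(s)$ consist of the
following vectors, with all coordinates rounded down to multiples of $\tau$:
\begin{enumerate}[label=\arabic*.]
\item if $i=1$, the signatures of the terminal moves and summaries at $s$;
\item the signature obtained by applying an averaging or branching move at
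$s$ to one vector from $Z_{i_m}(s_m)$ for each child $s_m$, where
$\sum_mi_m=i-1$;
\item if $i>1$, the image of a vector in $Z_{i-1}(s')$ under a map in
$\mathcal M(s,s')$, for any $s'$.
\end{enumerate}
\item \textbf{Output} the vector $(\pi_F(x)-\epsilon/4)_{F\in\F}$ for every
$(x,e,V)\in\bigcup_{i\le N}Z_i(X_0,K)$ with $e\le3\zeta M$ and
$V\le5\zeta M$.
\end{enumerate}
\caption{Algorithm for computing an $\epsilon$-Pareto set.}
\label{fig:main}
\end{figure}

\begin{theorem}\label{thm:main}
Fix $k$. Given an OBMDP $\A$, a start non-terminal, $k$ target non-terminals,
and $\epsilon>0$, the algorithm in Figure~\ref{fig:main} computes an
$\epsilon$-Pareto set for the monotone objectives, in time polynomial in
$|\A|$ and $1/\epsilon$.
\end{theorem}

\begin{proof}
The numbers $N$, $1/\zeta$ and $1/\tau$ are polynomial in $1/\epsilon$, and
each $Z_i(s)$ has at most $(1+1/\tau)^{d+2}$ members. Together with
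Theorem~\ref{thm:convex} and Lemma~\ref{lem:chains}, this gives the time
bound.

Each operation is $1$-Lipschitz in each of its arguments, and step II
evaluates it with error at most $2\tau$. So every member of
$\bigcup_iZ_i(X_0,K)$ is within $2N\tau=\zeta$ of the signature of a
skeleton. Conversely, the signature of every skeleton from $(X_0,K)$ built by
at most $N$ operations is within $\zeta$ of a member.

Suppose that $(x,e,V)$ is used in step III. By Lemma~\ref{lem:derand}, some
plan has a value $y$ with
\[
\|y-x\|\le\zeta+4\zeta M+\sqrt{6d\zeta M}\le8\sqrt{d\zeta M}=\epsilon'.
\]
By \eqref{eq:lip}, $\pi_F(y)\ge\pi_F(x)-\epsilon/4$ for all $F$.
Proposition~\ref{prop:plans}(4.) then gives condition (a) of
Definition~\ref{def:pareto}.

Conversely, let $\sigma$ be a strategy, and let $y$ be the value of the plan
given by Theorem~\ref{thm:cost}. By Lemma~\ref{lem:skeleton}, some $(x,e,V)$
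used in step III has $\|x-y\|\le\zeta M+\zeta\le\epsilon'$. Hence
\[
\pi_F(x)-\epsilon/4\ge\pi_F(y)-\epsilon/2
\ge\Pr\nolimits^\sigma_{X_0}[R\in F]-\epsilon
\]
for all $F\in\F$, which is condition (b).
\end{proof}

\section{Undecidability of
$\Pr^*_{X_0}[\Reach(T_1)\cap\Reach(T_2)]\stackrel{?}{\ge}1/4$, and further
lower bounds}\label{sec:undec}

\begin{theorem}\label{thm:undec}
Given an OBMDP, a start non-terminal $X_0$ and target non-terminals, each of
the following questions is undecidable:
\begin{enumerate}[label=(\arabic*.)]
\item whether $\Pr^*_{X_0}[\Reach(T_1)\cap\Reach(T_2)]\ge1/4$;
\item whether some strategy $\sigma$ has
$\Pr^\sigma_{X_0}[\Reach(T_1)\cap\Reach(T_2)]\ge1/4$;
\item whether some strategy $\sigma$ has
$\Pr^\sigma_{X_0}[\Reach(T_q)]\ge5/12$ for each $q\in\{1,2,3\}$.
\end{enumerate}
Question (1.) is complete for the co-recursively enumerable sets.
\end{theorem}

We use an intermediate model. A \emph{program} has finitely many locations,
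one of them initial, and a finite non-empty set of instructions at each
location. An instruction has a reward $r\in\Q^3$ and at most two successors.
A successor consists of a location and a rational \emph{discount}
$g\in[0,1/32]^3$ with $g_3\le\min\{g_1,g_2\}$. Execution continues at all
successors, and so forms a tree. A policy chooses an instruction at each node
of this tree, possibly at random, depending on the path to that node.

The \emph{weight} $c\in\Q^3$ of a node is the product of the discounts on the
path to it. The \emph{return} $v\in\mathbb R^3$ of a policy is the expected
sum, over all nodes, of the coordinatewise product $cr$. Its \emph{payoff} is
$v_1+v_2+v_3$. These sums converge geometrically, uniformly over all
policies. So the payoff is continuous on the compact space of deterministic
policies, and the payoff of any policy is an average of payoffs of
deterministic ones. Hence the supremum payoff is attained by a deterministic
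policy.

\begin{lemma}\label{lem:program}
From a program one can compute in polynomial time a rational $\lambda>0$,
with $\lambda\|v\|<1/3$ for every return $v$, and two OBMDPs whose strategies
correspond to the policies of the program. Under a policy with return $v$,
the first satisfies
\[
\Pr[\Reach(T_1)\cap\Reach(T_2)]=\tfrac14+\lambda(v_1+v_2+v_3),
\]
and the second satisfies $\Pr[\Reach(T_q)]=\frac12+\lambda v_q$ for
$q=1,2,3$.
\end{lemma}

\begin{proof}
Let $\lambda=1/(50(1+\max\|r\|))$, where the maximum is over all rewards.
Since $\|v\|\le\frac{16}{15}\max\|r\|$, we have $\lambda\|v\|<1/3$.

For the first OBMDP, describe a random set $R\subseteq\{1,2\}$ by the vector
\[
x=\big(\Pr[1\notin R],\ \Pr[2\notin R],\ \Pr[R=\emptyset]\big).
\]
These vectors multiply under independent union, and
$\Pr[R=\{1,2\}]=1-x_1-x_2+x_3$. A rational vector $x$ describes a
distribution exactly when $x_3$, $x_1-x_3$, $x_2-x_3$ and $1-x_1-x_2+x_3$ are
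non-negative. In that case, a few uncontrolled non-terminals generate a set
of targets with this distribution. Call them a \emph{source} for $x$.

Let $x^*=(\frac12,\frac12,\frac14)$, and write $\bar r=(-r_1,-r_2,r_3)$. Each
location becomes a controlled non-terminal, with one action per instruction.
An instruction with reward $r$ and $m\le2$ successors becomes a probabilistic
non-terminal. For each successor, with discount $g$, it moves with
probability $1/16$ to a new branching non-terminal, whose children are a
source for $16g$ and the successor's location. With the remaining probability
it moves to a source for the vector $b$ defined by
\[
(1-m/16)\,b=x^*\Big(1-\sum g\Big)+\lambda\bar r,
\]
where the sum is over the successors. The source for $16g$ exists by the
conditions on discounts. For $b$, note that without the term $\lambda\bar r$
we would have $x^*\le b\le\frac87x^*$, and all four probabilities would be at
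least $3/28$. That term changes each of them by at most
$3\cdot\frac87\cdot\frac1{50}<\frac3{28}$.

Under any strategy, the vector $x$ at an instruction and the vectors $x'$ at
its successors satisfy $x=\sum gx'+(1-m/16)b$, that is,
$x-x^*=\lambda\bar r+\sum g\,(x'-x^*)$. Unfolding this contracting recursion
gives $x=x^*+\lambda\bar v$ at the root, which proves the first identity.

For the second OBMDP, use the same construction with $x_q=\Pr[q\notin R]$ for
$q=1,2,3$, with $x^*=(\frac12,\frac12,\frac12)$ and $\bar r=-r$, and with
sources that generate the three targets independently.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
We reduce from non-halting of deterministic two-counter machines started with
both counters zero, which is complete for the co-recursively enumerable sets
\cite{Min67}. We construct a program whose maximum payoff is $0$ if the
machine runs forever, and negative if it halts.

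One path of the execution tree simulates the machine. Its weight is always of
the form $A\cdot(1,u^{-1},u^{-2})$, where $A>0$ and
\[
u=37^{\,i}\,41^{\,i'}\,43^{\,j}\,47^{\,j'}.
\]
Here $i$ and $i'$ count the increments and decrements of the first counter so
far, and $j$ and $j'$ those of the second. The discount
$\frac1{32}(1,m^{-1},m^{-2})$ multiplies $u$ by $m$.

A \emph{test} is a location specified by a positive integer $w_0$ and a
finite set of integers $m\ge32$, its generators. For each generator $m$ it
has an instruction with reward $(0,0,-1)$, whose only successor is the test
itself, with discount $(m^{-2},m^{-1},0)$. It also has a final instruction,
with reward $(-w_0^{-2},\,2w_0^{-1},\,-1)$ and no successors. Suppose that
the test is entered with weight $A(1,u^{-1},u^{-2})$. The third coordinate is
paid only at the first step. If a deterministic policy never chooses the
final instruction, the test contributes $-A/u^2$ to the payoff. Otherwise,
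let $w$ be $w_0$ times the product of the generators chosen. The test then
contributes
\[
A\Big(-\frac1{w^2}+\frac2{uw}-\frac1{u^2}\Big)
=-A\Big(\frac1u-\frac1w\Big)^2.
\]
So a test never contributes a positive amount, and it can contribute $0$
exactly when $u$ is $w_0$ times a product of generators. With $w_0=1$ and
generators $\{37\cdot41,\,43,\,47\}$, this says that the first counter is
zero. With $w_0=37$ and generators $\{37,\,37\cdot41,\,43,\,47\}$, it says
that the first counter is positive. The tests for the second counter are
symmetric.

The program has these four tests, and one location for each state of the
machine. At an increment, the only instruction multiplies $u$ by $37$ or $43$
and proceeds to the next state. At a conditional decrement there are two
instructions, which claim that the counter is zero and that it is positive.
Each has two successors. One is the test of the claim, with discount
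$\frac1{32}(1,1,1)$. The other is the appropriate next state, with $u$
multiplied by $1$ in the zero case, and by $41$ or $47$ in the positive case.
All these instructions have reward $0$. The halting state has a single
instruction, with reward $(-1,0,0)$ and no successors.

The payoff of a deterministic policy is thus a sum of non-positive terms. It
can be $0$ only if all claims are true and the halting state is never
reached, so that the machine runs forever. Conversely, if the machine runs
forever, then making true claims and passing every test gives payoff $0$.
Since the maximum payoff is attained by a deterministic policy, the program
has the required property.

The first OBMDP of Lemma~\ref{lem:program} now gives hardness of (1.) and
(2.). Negative instances of (1.) can be enumerated by running the algorithm
of Theorem~\ref{thm:main} with $\epsilon\to0$.

For (3.), take the second OBMDP and add a new start non-terminal. With
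probability $1/2$ it moves to the old one. With probability $1/2$ it moves to
a controlled non-terminal that chooses one of the three targets. If that
choice has distribution $t$, then
$\Pr[\Reach(T_q)]=\frac14+\frac12(\lambda v_q+t_q)$. If all three
probabilities are at least $5/12$, then summing them gives
$v_1+v_2+v_3\ge0$. Conversely, if the payoff is $0$, then
$t_q=\frac13-\lambda v_q$ is a distribution, and it makes all three equal to
$5/12$.
\end{proof}

\begin{proposition}\label{prop:np}
Unless $\mathrm P=\mathrm{NP}$, the value
$\Pr^*_{X_0}[\Reach(T_1)\cap\Reach(T_2)]$ cannot be approximated within
additive error $\epsilon$ in time polynomial in $|\A|$ and
$\log(1/\epsilon)$.
\end{proposition}

\begin{proof}
Subset Product asks whether some subset of given positive integers
$m_1,\dots,m_n$ has a given product $w$. It is NP-complete \cite{GJ79}.
Consider the program that, for $i=1,\dots,n$ in turn, multiplies $u$ by
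either $m_i$ or $1$, and then collects the reward $(-w^{-2},2w^{-1},-1)$. A
deterministic policy has payoff $-32^{-n}(1/u-1/w)^2$. So the maximum payoff
is $0$ on positive instances, and at most $-32^{-n}(w\prod_im_i)^{-2}$ on
negative ones. By Lemma~\ref{lem:program}, polynomially many bits of the
value distinguish the two cases.
\end{proof}

Our approximation scheme relies on monotonicity, both when plans are stopped
early and when targets are dropped. We leave open whether there is a
polynomial-time scheme for objectives that also require some targets to be
avoided. We also leave open whether question (3.) of
Theorem~\ref{thm:undec}, with arbitrary rational thresholds, is decidable for
two targets.

\end{document}
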